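# The number of Information Criteria needed for exact selection in Gaussian regression on a random design

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Gaussian regression on $d$ functions $f_1,\dots,f_d$, Coq measures the complexity of a selection method by the number of information criteria it computes. We ask how many are needed to find, almost surely, the best of the $2^d$ supports. The answer is governed by the products $f_if_j$. Let $D$ and $D^+$ be the dimensions of their spans for $i<j$ and for $i\le j$. For an orthogonal analytic basis and a large sample, the minimal number lies between $d+D+1$ and $d+D^++2$. For orthogonal polynomials and for the trigonometric basis, it is therefore between $3d-2$ and $3d+1$. For the worst bases it is $d(d+1)/2+1$ or $d(d+1)/2+2$, which is the cost of backward elimination up to one criterion.

**Keywords and phrases:** Information Criteria, Best subset selection, Random design, Query complexity, Real algebraic geometry.

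## Introduction

We consider Gaussian regression on a random design, with an unknown function in the span of $d$ given functions on an interval. The global method minimizes an information criterion, such as those of Akaike [1] and Schwarz [14], over all $2^d$ supports. Baraud [3] proves an oracle inequality for it. Coq [6] compares this method with faster ones by counting the criteria that each computes. The global method computes $2^d$, the comparative method of Nishii [11] computes $d+1$, and the descending method, or backward elimination, computes about $d^2/2$. In [6] the last one replaces the global method at the price of a weaker oracle. This raises a question: what is the smallest complexity of a method that selects the *same* support as the global one?

The classical results on subset selection do not give this number. Branch and bound [8] skips many supports, in a way that depends on the data. The hardness theorem of Natarajan [10] concerns running time. The theorem of Cover and Van Campenhout [7], often quoted in favour of exhaustive search, concerns the possible orderings of sets of measurements in classification.

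The closest work we know is on the principal minor assignment problem. Rising, Kulesza and Taskar [13] recover all principal minors of a symmetric matrix from $O(d^2)$ of them; see [2] for recent work beyond the symmetric case. A criterion only gives a ratio of two Gram determinants, but we borrow their starting point: sets of size two fix each entry up to two choices. For linear objectives, Graur et al. [9] obtain query lower bounds from the dimension spanned by tied optimal solutions, and [5] studies optimization by comparisons.

We determine the complexity up to an additive constant for the classical bases and for the worst ones, and up to $d+1$ for every orthogonal analytic basis. Counting parameters proves neither bound. With as many criteria as parameters, exponentially many data sets may remain possible, and we show that two more criteria separate them. Conversely, a method only has to find the minimizer, and a few real nonlinear equations can constrain many parameters. Our lower bound combines the ties of [9] with a sign-changing argument. That argument is an elementary form of the fans of real algebraic geometry [4], in the spirit of Rabin's theorem on simultaneous positivity [12].

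Parts 1 and 2 give the model and the notion of complexity. Theorems 3.1 and 3.2 are the upper bounds, and theorem 4.1 is the lower bound. The proofs are in appendices A to E.

## 1. The model

### 1.1. Regression space and products

Let $I$ be an open interval and $w$ an almost everywhere positive density on $I$. Let $f_1,\dots,f_d$ be linearly independent in $L^2(I,w\,d\lambda)$, with $d\ge3$, and write $[d]=\{1,\dots,d\}$. We set

$$D=\dim\mathrm{Vect}\{f_if_j,\ i<j\},\qquad D^+=\dim\mathrm{Vect}\{f_if_j,\ i\le j\}. \tag{1.1}$$

Thus $D\le D^+\le D+d$. Two assumptions will be used:

$$f_1,\dots,f_d\text{ are real analytic on }I, \tag{HA}$$

$$\int_I f_if_j\,w\,d\lambda=0\quad\text{for }i\ne j. \tag{HO}$$

### 1.2. Observations

Let $n>d$ and let $X_1,\dots,X_n$ be independent with density $w$. The response is

$$Y=f^\star(X)+G,$$

where $f^\star$ is in the span of the $f_j$ and $G\sim\mathcal N(0,\sigma^2\mathrm{id}_n)$ is independent of $X$, with $\sigma>0$. We write $V$ for the matrix $(f_j(X_i))$ and $M=V^TV$ for the Gram matrix.

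## 2. Information criteria and exact methods

### 2.1. The criterion

For a penalty $\alpha=\alpha(n)>0$ and a support $S\subset[d]$, let

$$\mathrm{IC}(S)=\min_{f\in\mathrm{Vect}\{f_j,\,j\in S\}}\|Y-f(X)\|^2+\alpha|S|. \tag{2.1}$$

### 2.2. Methods and their complexity

A *method* requests values $\mathrm{IC}(S)$ one after another and then returns a support $\widehat S$. It sees the data only through these values. Its decisions are arbitrary Borel functions of the values already received and of an independent random seed. They may also depend on all the parameters of the model. The global, comparative, reversed and descending methods of [6] are of this form.

A method is *exact* if $\widehat S$ minimizes (2.1) almost surely. We denote by $\kappa_n$ the smallest $q$ such that some exact method almost surely requests at most $q$ values. Any risk bound for the global method also holds for an exact method.

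As in [6], only criteria are counted. The values are exact real numbers and the work between requests is free, so our upper bounds say nothing about running time.

For reference, the descending method run to its end requests

$$N_d=1+d(d+1)/2$$

values, including that of the full support.

## 3. Exact methods of low complexity

Both methods below fix their requests in advance. Neither uses $f^\star$, $\sigma$ or $w$.

### 3.1. Arbitrary bases

**Theorem 3.1** *Consider the $N_d+1$ values*

$$\mathrm{IC}(S)\ \text{ for }|S|\le2,\qquad \mathrm{IC}([d]).$$

*There is a rule, independent of the basis, that recovers all $2^d$ criteria from these values, almost surely on the event that $M$ is invertible. In particular, $\kappa_n\le N_d+1$ whenever this event has probability one.*

The proof is in appendix C.

### 3.2. Analytic bases

Linear relations between the products $f_if_j$ allow many of the pairs to be omitted.

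**Theorem 3.2** *Assume (HA) and $n\ge D^+$. There is a family of at most $d+D^++2$ supports, depending only on the basis, whose criteria almost surely determine all $2^d$ criteria. Hence*

$$\kappa_n\le d+D^++2.$$

The family consists of the empty support, the singletons, at most $D^+-1$ pairs, the full support and one further support. The proof is in appendix D.

## 4. Study of the minimal complexity

### 4.1. The lower bound

**Theorem 4.1** *Assume (HA) and (HO). There is $n_0$, depending only on the basis and on $w$, such that for all $n\ge n_0$ and all $f^\star$, $\sigma$ and $\alpha$,*

$$\kappa_n\ge d+D+1.$$

The proof is in appendix E. The bound holds in each fixed model, even for a method that knows $f^\star$. A method with fewer requests errs with positive probability, but we do not bound that probability from below.

### 4.2. Consequences

Under (HA) and (HO), and for large $n$, the three theorems give

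$$d+D+1\ \le\ \kappa_n\ \le\ \min\{d+D^++2,\ N_d+1\}. \tag{4.1}$$

The two sides differ by at most $d+1$, so $\kappa_n=D+O(d)$. Table 1 gives three cases where they are much closer. In the last two, $w$ is uniform on $(0,2\pi)$.

TABLE 1. *Bases and the complexity of exact selection.*

| Basis | $D$ | Lower bound | Upper bound |
|---|---|---|---|
| Orthogonal polynomials of degrees $0,\dots,d-1$ | $2d-3$ | $3d-2$ | $3d+1$ |
| $1,\cos kx,\sin kx$ for $1\le k\le m$, with $d=2m+1$ | $2d-3$ | $3d-2$ | $3d+1$ |
| $\cos(2^jx)$ for $1\le j\le d$ | $d(d-1)/2$ | $N_d$ | $N_d+1$ |

For polynomials, the products with $i<j$ have mean zero and take exactly the degrees $1,\dots,2d-3$. For the trigonometric basis they span the cosines of frequencies $1,\dots,2m-1$ and the sines of frequencies $1,\dots,2m$. In both cases $D^+=2d-1$. In the third case the products are independent, because their top frequencies $2^i+2^j$ are distinct.

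For the classical bases, exact selection thus costs about three times as much as the comparative method. For the worst bases it costs as much as the descending method, or one criterion more. We have not decided between these last two values.

## Appendix A: Expressions of the criterion

Let $M$ be invertible and set $b=V^TY$ and $r=\|Y\|^2$. Then

$$\mathrm{IC}(S)=r-b_S^TM_S^{-1}b_S+\alpha|S|. \tag{A.1}$$

Put $R_{ij}=M_{ij}/\sqrt{M_{ii}M_{jj}}$ and $t_j=b_j/\sqrt{M_{jj}}$. Once $\mathrm{IC}(\emptyset)=r$ is known, requesting $\mathrm{IC}(S)$ amounts to requesting

$$\gamma_S=t_S^TR_S^{-1}t_S .$$

Given $X$, the vector $t$ is a nondegenerate Gaussian. We may therefore assume that the $|t_j|$ are nonzero and distinct.

The singletons give the $t_j^2$. For a pair, write $R_{ij}=\tanh\theta_{ij}$. A direct computation gives

$$\gamma_{\{i,j\}}=\frac{t_i^2+t_j^2}{2}+\frac{|t_i^2-t_j^2|}{2}\cosh\big(2\theta_{ij}-h_{ij}(t)\big),\qquad h_{ij}(t)=\ln\left|\frac{t_i+t_j}{t_i-t_j}\right| .$$

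For a given $t$, this determines $\theta_{ij}$ up to the *reflection*

$$\theta_{ij}\mapsto h_{ij}(t)-\theta_{ij},\qquad\text{that is,}\qquad R_{ij}\mapsto\frac{2t_it_j(1-R_{ij}^2)}{t_i^2+t_j^2-2R_{ij}t_it_j}-R_{ij}. \tag{A.2}$$

Changing the signs of columns of $V$ changes no criterion. Suppose that other data, with an invertible Gram matrix, give the same criteria on $\emptyset$, on the singletons and on a set $P$ of pairs. After sign changes, those data have the same $r$ and $t$. On $P$, their correlation matrix $R'$ is obtained from $R$ by reflecting the entries in some subset $E\subset P$.

## Appendix B: Technical tools

### B.1. Semialgebraic sets

We use the following standard facts; see [4], chapters 2, 3 and 9.

**(F1)** The image of a semialgebraic set under a semialgebraic map is semialgebraic.

**(F2)** Let an analytic semialgebraic map on a connected open set have maximal rank $k$. Its image has dimension $k$, and the Zariski closure $W$ of the image is irreducible of dimension $k$. Every proper algebraic subset of $W$, including the singular locus, has smaller dimension. The nonsingular points of $W$ form an analytic manifold of dimension $k$.

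**(F3)** A semialgebraic subset of $\mathbb R^k\times\mathbb R^l$ of dimension at most $k$ is, above the complement of a closed null subset of $\mathbb R^k$, locally a finite union of graphs of analytic maps. If its dimension is less than $k$, this union is empty.

By (F1), the decoding rules below can be taken semialgebraic, hence Borel.

### B.2. The law of the Gram matrix

Let $\mu(x)=(f_i(x)f_j(x))_{i,j}$, so that $M=\sum_i\mu(X_i)$, and let $M_w=\mathbb E\,\mu(X_1)$. Let $\mathcal L$ be the linear span of $\mu(I)$ and $\mathcal A$ its affine hull. Then $\dim\mathcal L=D^+$ and $M\in n\mathcal A$.

**Lemma B.1** *Assume (HA).*

*(i) We have $D^+\ge2d-1$, and no $2\times2$ minor vanishes identically on $\mathcal L$.*

*(ii) For $n\ge D^+$, the matrix $M$ is almost surely invertible and has a density on $n\mathcal A$.*

*(iii) For all large $n$, the map $I^n\to n\mathcal A$, $x\mapsto\sum_i\mu(x_i)$, takes the value $nM_w$ at a point where it is a submersion.*

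**Proof:** (i) At a fixed point of $I$, the nonzero elements of the span of the $f_j$ have $d$ distinct orders of vanishing. The sums of two such orders take at least $2d-1$ values, which gives the first claim.

Set $\Delta_{ij}(x,x')=f_i(x)f_j(x')-f_j(x)f_i(x')$. The minor of $\mu(x)+\mu(x')$ on rows $i,j$ and columns $k,l$ is $\Delta_{ij}\Delta_{kl}$. This is a product of two nonzero analytic functions on $I^2$.

(ii) The derivatives $\mu'(x)$ span the direction of $\mathcal A$. Choose $p=\dim\mathcal A\le D^+$ points where they form a basis. The analytic map $x\mapsto\sum_i\mu(x_i)$ is then a submersion at some point, hence almost everywhere, and so $M$ has a density. Also $\det M$ is a nonzero analytic function of $x$, since the $f_j$ are independent.

(iii) This is an averaging argument of the kind in [15]. An affine function that is nonnegative on $\mu(I)$ and has mean zero vanishes on $\mu(I)$. So $M_w$ is in the relative interior of the convex hull of $\mu(I)$. A neighbourhood of $M_w$ in $\mathcal A$ therefore lies in the convex hull of finitely many points $\mu(z_k)$. Put $C=\sum_k\|\mu(z_k)\|$.

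Apply the inverse function theorem at the $p$ points chosen in (ii). It gives a ball of $p\mathcal A$, with centre $A$ and radius $\delta$, whose elements are sums over $p$-tuples at which the sum map is a submersion. Fix an integer $L>C/\delta$. Repeating such tuples $L$ times gives the ball of $Lp\mathcal A$ with centre $LA$ and radius $L\delta$.

For large $n$, the point $(nM_w-LA)/(n-Lp)$ is a convex combination of the $\mu(z_k)$. Rounding the weights gives $n-Lp$ points whose sum is within $C$ of $nM_w-LA$. The other $Lp$ points can then be chosen to make the total exactly $nM_w$. □

## Appendix C: Proof of theorem 3.1

Among all data with invertible Gram matrix that reproduce the requested values, the rule chooses data whose correlation matrix has the most zero entries. It returns their criteria.

Fix the true matrix $R$. By appendix A, every candidate is a matrix $R^E(t)$, obtained by reflecting the entries in a set $E$ of pairs. A reflected entry is a nonzero rational function of $t$, so it is almost surely nonzero. Since $R$ itself is a candidate, the chosen $E$ contains only pairs with $R_{ij}\ne0$.

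There are finitely many such $E$. It suffices to consider one for which $R^E(t)$ is positive definite and

$$t^TR^E(t)^{-1}t=t^TR^{-1}t \tag{C.1}$$

on a set of positive measure. Then (C.1) is an identity of rational functions, and it also holds for complex $t$.

Suppose that $\{1,2\}\in E$. Set $J=\{3,\dots,d\}$ and $z=R_{12}+\mathrm i\sqrt{1-R_{12}^2}$, so that $|z|=1$. Fix real $t_2$ and $t_J$ with nonzero, distinct absolute values and with $R^E_J(t_J)$ invertible. These choices form a dense open set.

Let $t_1\to zt_2$. By (A.2), the entry $R^E_{12}$ tends to infinity. The entries $R^E_{1k}$ for $k\in J$ stay bounded, because their poles satisfy $|t_1|=|t_k|$. The other entries do not move. The $2\times2$ Schur complement of $R^E_J$ thus has a bounded diagonal and an off-diagonal entry tending to infinity, so its inverse tends to zero. Block inversion in (C.1) gives

$$t_J^T\,R^E_J(t_J)^{-1}\,t_J=(zt_2,t_2,t_J)^T\,R^{-1}\,(zt_2,t_2,t_J).$$

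The left side does not depend on $t_2$. The coefficient of $t_2t_k$ on the right must therefore vanish:

$$z(R^{-1})_{1k}+(R^{-1})_{2k}=0,\qquad k\in J .$$

As $z$ is not real, both entries are zero. So $R^{-1}$, and hence $R$, is block diagonal with blocks $\{1,2\}$ and $J$.

Every pair in $E$ is consequently a connected component of the graph of nonzero entries of $R$. The matrices $R$ and $R^E$ have the same block structure and differ only in these blocks of size two. Within such a block, reflection preserves $\gamma_S$ for all four subsets $S$. Since $\gamma_S$ is additive over blocks, all the criteria agree. □

## Appendix D: Proof of theorem 3.2

### D.1. Choice of the supports

Let $\mathcal L^+$ be the cone of positive definite matrices in $\mathcal L$. It is nonempty, convex and open in $\mathcal L$. Let $\mathcal C$ be its image under $M\mapsto R$, and let $c$ be the maximal rank of this map. The map is invariant under scaling, and $M$ is determined smoothly by $R$ and its own diagonal. With lemma B.1 (i), this gives

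$$2\le D^+-d\le c\le D^+-1 .$$

Call a set $P$ of $c$ pairs a *frame* if $M\mapsto(R_e)_{e\in P}$ has rank $c$ somewhere on $\mathcal L^+$. We regard $P$ as a graph on $[d]$. An edge is *isolated* if both its ends have degree one. It is a *bridge* if it lies on no cycle. Deleting a bridge splits its component into two *sides*.

Choose a frame $P$ with the fewest isolated edges. Let $T$ be the set of vertices that have degree one or belong to no bridge. Then

$$\text{a non-isolated bridge is not contained in }T,\text{ and }T\text{ meets both its sides.} \tag{D.1}$$

For the first claim, such a bridge has an end of degree at least two. For the second, take an inclusion-minimal side $K$ of a bridge inside the given side. No bridge lies inside $K$, so exactly one vertex of $K$ belongs to a bridge. If this is the only vertex of $K$, it has degree one. Otherwise any other vertex of $K$ is in $T$.

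We request $\emptyset$, the singletons, the pairs in $P$, the support $T$ and $[d]$. This makes at most $d+c+3\le d+D^++2$ values. We shall show that, almost surely, all data with Gram matrix in $\mathcal L^+$ that reproduce these values have the true criteria.

### D.2. Reduction to an identity

Write $\theta=(\theta_e)_{e\in P}$. The critical set of $M\mapsto\theta$ is a null cone in $\mathcal L^+$. The space $n\mathcal A$ is either $\mathcal L$ or an affine hyperplane of $\mathcal L$ missing the origin. By scale invariance and lemma B.1 (ii), $(\theta,t)$ therefore has a density.

Let $\mathcal C^\pm$ be the union of the images of $\mathcal C$ under all sign changes of the variables. By (F2) and lemma B.1 (i), the part of $\mathcal C$ where a $2\times2$ minor vanishes has dimension less than $c$. So (F3) gives a closed null set $Z\subset\mathbb R^P$ with two properties:

- Outside $Z$, the elements of $\mathcal C$ and of $\mathcal C^\pm$ with coordinates $\theta$ are locally given by finitely many analytic branches.
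- No $2\times2$ minor vanishes on a branch of $\mathcal C$.

For $E\subset P$, let $\theta^E$ be $\theta$ with the coordinates in $E$ reflected. For fixed $t$ this is an isometry, so almost surely no $\theta^E$ lies in $Z$. By appendix A, competing data correspond to some $R'\in\mathcal C^\pm$ with coordinates $\theta^E$.

Suppose that a competitor $R'\ne R$ exists with positive probability. An analytic function on a connected open set that vanishes on a set of positive measure is zero. Hence there are a set $E$, a branch $R(\cdot)$ of $\mathcal C$ and a branch $R'(\cdot)$ of $\mathcal C^\pm$ such that, on an open set of $(\theta,t)$,

$$\Phi_S(\theta,t):=t_S^TR_S(\theta)^{-1}t_S=t_S^TR'_S(\theta^E)^{-1}t_S\qquad\text{for }S=T\text{ and }S=[d], \tag{D.2}$$

while $R'(\theta^E)\not\equiv R(\theta)$.

If $E$ is empty, (D.2) for $S=[d]$ is an equality of quadratic forms in $t$. It gives $R'=R$, a contradiction. We may thus assume that $\{1,2\}\in E$. Write $\partial=\partial/\partial\theta_{12}$.

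### D.3. Two differential equations

In the coordinates $(\theta^E,t)$, the right side of (D.2) is quadratic in $t$. In the coordinates $(\theta,t)$, differentiation in $t_1$ at fixed $\theta^E$ is the operator

$$\mathcal D=\frac{\partial}{\partial t_1}+\sum_{k:\,\{1,k\}\in E}\left(\frac1{t_1+t_k}-\frac1{t_1-t_k}\right)\frac{\partial}{\partial\theta_{1k}} .$$

Therefore $\mathcal D^3\Phi_S=0$. For fixed $\theta$ this is a rational identity in $t$, so we may examine its poles.

Put $x=t_1-t_2$. Near a generic point of $\{x=0\}$, and for $g$ regular there,

$$\mathcal D(x^{-k}g)=-x^{-k-1}(\partial+k)g+x^{-k}\tilde g,$$

with $\tilde g$ regular. The coefficient of $x^{-3}$ in $\mathcal D^3\Phi_S$ gives the first equation below. The same computation with $x=t_1+t_2$ gives the second:

$$\partial(\partial+1)(\partial+2)\Phi_S=0\ \text{ on }\{t_1=t_2\},\qquad \partial(\partial-1)(\partial-2)\Phi_S=0\ \text{ on }\{t_1=-t_2\}.$$

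Both equations are polynomial in $t$, so they hold on the whole hyperplanes. The greatest common divisor of the two operators is $\partial$. Hence $\partial\Phi_S=0$ at every $t$ for which both equations hold.

For $S=[d]$, take $t_1=t_2=0$. This gives

$$\partial(R^{-1})_{kl}=0\qquad\text{for }k,l\ge3. \tag{D.3}$$

If $T$ omits $1$ or $2$, then $\Phi_T$ does not depend on the corresponding coordinate of $t$, and both equations hold for every $t$. So

$$\{1,2\}\not\subset T\quad\Longrightarrow\quad\partial R_T=0. \tag{D.4}$$

### D.4. End of the proof

Fix $\theta$. By (D.3), $\partial(R^{-1})$ is supported on the first two rows and columns. Set $v_k=(R_{1k},R_{2k})\in\mathbb R^2$. From $\partial R=-R\,\partial(R^{-1})\,R$ we obtain vectors $v'_k\in\mathbb R^2$ such that

$$\partial R_{kl}=v'_k\cdot v_l+v_k\cdot v'_l\qquad\text{for all }k,l .$$

For $k\ne l$, $\det(v_k,v_l)$ is a $2\times2$ minor of $R$ and is nonzero. In particular $v_k\ne0$. Since $R_{kk}=1$, we have $v'_k\cdot v_k=0$. So $v'_k$ is a multiple $\lambda_k$ of $v_k$ rotated by a right angle, and

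$$\partial R_{kl}=(\lambda_k-\lambda_l)\det(v_k,v_l).$$

Thus $\partial R_{kl}=0$ if and only if $\lambda_k=\lambda_l$.

Now $\partial R_{12}\ne0$, whereas $\partial R_e=0$ for every other $e\in P$. So $\lambda_1\ne\lambda_2$, and $\lambda$ is constant on each component of the graph $P$ with $\{1,2\}$ deleted. Hence $\{1,2\}$ is a bridge. There are two cases.

⋆ *The bridge is not isolated.* By (D.1) and (D.4), $\partial R_T=0$. But $T$ meets both sides, so it contains $k,l$ with $\lambda_k\ne\lambda_l$. This is a contradiction.

⋆⋆ *The bridge is isolated.* Since $c\ge2$, we may take an end $k$ of another edge of $P$. Some $i\in\{1,2\}$ has $\lambda_i\ne\lambda_k$, so $\partial R_{ik}\ne0$. Replace $\{1,2\}$ by $\{i,k\}$. The new $c$ entries have a nonzero Jacobian along the branch $R(\cdot)$, so their range on $\mathcal L^+$ has nonempty interior. By Sard's theorem they form a frame. This frame has fewer isolated edges than $P$, again a contradiction. □

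## Appendix E: Proof of theorem 4.1

Set $N=d+D$. We find data at which all supports tie, and show that $N$ values cannot decide between them nearby.

### E.1. A point where all criteria are equal

By (A.1), $\mathrm{IC}(S)$ is a rational function $g_S$ of $\zeta=(M,b,r)\in n\mathcal A\times\mathbb R^d\times\mathbb R$. Define $\zeta_0$ by

$$M=nM_w,\qquad b_j=\sqrt{\alpha M_{jj}},\qquad r=r_0:=\alpha d+1 .$$

By (HO) this $M$ is diagonal, so $g_S(\zeta_0)=r_0$ for every $S$.

Take $x$ as in lemma B.1 (iii). Since $n>d$ and $r_0>b^TM^{-1}b$, there is a vector $y$ outside the column space of $V$ with $V^Ty=b$ and $\|y\|^2=r_0$. The map $(x,y)\mapsto\zeta$ is a submersion at this point, and $(X,Y)$ has an almost everywhere positive density. So there is an open ball $U$ around $\zeta_0$, on which $M$ is positive definite, such that

$$\text{every subset of }U\text{ of positive Lebesgue measure has positive probability.} \tag{E.1}$$

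With $\beta_j=b_j/M_{jj}\ne0$, the differential of $g_S$ at $\zeta_0$ is

$$\ell_S=\mathrm dr+\sum_{j\in S}\big(\beta_j^2\,\mathrm dM_{jj}-2\beta_j\,\mathrm db_j\big)+2\sum_{i<j,\ i,j\in S}\beta_i\beta_j\,\mathrm dM_{ij}.$$

These forms are distinct. A combination $\sum_{i<j}a_{ij}\,\mathrm dM_{ij}$ vanishes on the direction of $\mathcal A$ exactly when $\sum_{i<j}a_{ij}f_if_j$ is constant. By (HO) that constant must be zero. The forms $\mathrm dM_{ij}$, $i<j$, therefore span a space of dimension $D$. Using supports of size at most two, we see that the polytope $\Pi=\mathrm{conv}\{\ell_S\}$ has dimension $N$.

Choose faces $\Pi_0\subset\dots\subset\Pi_N=\Pi$ with $\dim\Pi_i=i$. Choose supports $S_i$ with $\ell_{S_i}\in\Pi_i\setminus\Pi_{i-1}$, where $\Pi_{-1}=\emptyset$. The functions

$$u_0=g_{S_0}-r_0,\qquad u_i=g_{S_i}-g_{S_0}\quad(1\le i\le N)$$

have independent differentials at $\zeta_0$. Complete them to analytic coordinates $u_0,\dots,u_m$ centred there.

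Let $S\ne S_0$, and let $i\ge1$ be minimal with $\ell_S\in\Pi_i$. The forms $\ell_S$ and $\ell_{S_i}$ lie strictly on the same side of the facet $\Pi_{i-1}$ of $\Pi_i$. Hence

$$g_S-g_{S_0}=a_1u_1+\dots+a_iu_i+O(|u|^2),\qquad a_i>0. \tag{E.2}$$

### E.2. A change of signs

Choose weights $\omega_0,\dots,\omega_m\in(1,2)$, linearly independent over $\mathbb Q$, with

$$\omega_0<\omega_N<\omega_{N-1}<\dots<\omega_1 .$$

Every nonzero analytic germ $h$ at $\zeta_0$ has a unique Taylor term $a\,u^{\nu}$ of least weight $\omega\cdot\nu$. Write $\nu(h)$ for its exponent.

For a sign vector $\varepsilon$ and small $s>0$, let $\zeta^\varepsilon(s)$ be the point with coordinates $u_i=\varepsilon_is^{\omega_i}$. Write $\zeta^+(s)$ when all signs are positive. As $s\to0$,

$$h(\zeta^\varepsilon(s))\sim a\,\varepsilon^{\nu(h)}s^{\omega\cdot\nu(h)}. \tag{E.3}$$

By (E.2), the leading term of $g_S-g_{S_0}$ is $a_iu_i$. So $S_0$ is the unique minimizer at $\zeta^+(s)$ for small $s$. Moreover every $g_S-r_0$ has leading term $u_0$.

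**Lemma E.1** *Let $Q$ be a nonempty family of at most $N$ supports, and let $\pi=(g_S)_{S\in Q}$. There is a sign vector $\varepsilon$ such that:*

*(i) $S_0$ is not a minimizer at $\zeta^\varepsilon(s)$;*

*(ii) for each polynomial $H$ and all small $s$, the function $H\circ\pi$ has the same sign at $\zeta^\varepsilon(s)$ and at $\zeta^+(s)$.*

**Proof:** Let $\Lambda\subset\mathbb Z^{m+1}$ be the group generated by the exponents $\nu(H\circ\pi)$, for $H\circ\pi\not\equiv0$. Germs with linearly independent exponents are algebraically independent, because distinct monomials in them have distinct leading exponents. The algebra of the $H\circ\pi$ has at most $N$ generators. So $\Lambda$ has rank at most $N$ and is generated by at most $N$ vectors.

Set $\varepsilon_i=1$ for $i>N$. The conditions $\varepsilon^\nu=1$ for $\nu\in\Lambda$ are at most $N$ homogeneous linear equations over $\mathbb F_2$ in the $N+1$ remaining signs. Take a nontrivial solution. Then (ii) follows from (E.3).

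For $S\in Q$, the germ $g_S-r_0$ has leading term $u_0$, which forces $\varepsilon_0=1$. So $\varepsilon_i=-1$ for some $1\le i\le N$, and $g_{S_i}<g_{S_0}$ at $\zeta^\varepsilon(s)$. This is (i). □

### E.3. End of the proof

Fix $Q$ as in the lemma. Let $k$ be the maximal rank of $\pi$ on $U$, and let $W$ be the Zariski closure of $\pi(U)$. Let $U_Q\subset U$ be the open set where $\pi$ has rank $k$ and its value is a nonsingular point of $W$. On $U_Q$, the map $\pi$ is a submersion into a manifold of dimension $k$.

By (F2), $U\setminus U_Q$ lies in the zero set of a nonzero polynomial. By (E.3), both curves of the lemma therefore lie in $U_Q$ for small $s$.

Let $U_Q^-$ be the open subset of $U_Q$ where $S_0$ is not a minimizer. By (F1), $\pi(U_Q^-)$ is described by the signs of finitely many polynomials. It contains $\pi(\zeta^\varepsilon(s))$ by lemma E.1 (i), hence also $\pi(\zeta^+(s))$ by lemma E.1 (ii). Since submersions are open,

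$$B_Q=U_Q\cap\pi^{-1}\big(\pi(U_Q^-)\big)$$

is an open set containing $\zeta^+(s)$ for all small $s$.

Intersect the finitely many sets $B_Q$ with the open set where $S_0$ is the unique minimizer. The result is a nonempty open set $B$.

Suppose that an exact method requests at most $N$ values almost surely. By Fubini's theorem we may fix its random seed. By (E.1), there are a family $Q$ as above and a compact set $K\subset B$ of positive measure on which the method requests only members of $Q$ and returns $S_0$.

Under a submersion, the preimage of a measurable subset of the image is null if and only if that subset is null. So $\pi(K)$ has positive $k$-dimensional measure. As $\pi(K)\subset\pi(U_Q^-)$, the set

$$K'=U_Q^-\cap\pi^{-1}(\pi(K))$$

has positive measure too.

At each point of $K'$, the method receives the same answers as at some point of $K$. It therefore returns $S_0$, which is not a minimizer there. By (E.1) this happens with positive probability, contradicting exactness. Hence $\kappa_n\ge N+1$. □
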